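# A Short Proof of Talluri's Comparisons of Bounds for Network Revenue Management

Claude

*Autonomous unpublished manuscript*

## Abstract

Talluri introduced strengthened versions sAR, sLR and sPHLP of the affine, Lagrangian (LR) and perfect-hindsight bounds for network revenue management with independent demands and unit consumption of resources. His main result is that sAR and sLR are at most LR, and that sPHLP is at most sLR in the limit of large samples. We derive the comparisons from the Bellman inequality of a single resource. Summed over resources it gives sAR ≤ sLR, and summed over time it gives the comparison with sPHLP. The inequality sLR ≤ LR is a substitution. In a separate section we give a short proof of the known converse LR ≤ sAR, so that sAR = sLR = LR. We also show that sPHLP, as defined, can fall below the optimal revenue. Our proof covers a variant that is a valid upper bound in the large-sample limit.

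**Key words.** revenue management, relaxations, bounds, approximate linear programming.

## 1 Introduction

In network revenue management a firm holds fixed stocks of several perishable resources, such as seats on flight legs, and receives random requests for products that use bundles of them. Each request must be accepted or refused on arrival. The optimal revenue $V^*$ is the value of a dynamic program whose state space grows exponentially with the number of resources, so one works with bounds on it. See Talluri and van Ryzin [9] for background.

Adelman [1] obtained a bound from affine approximations of the value function, and Topaloglu [10] obtained the bound LR by Lagrangian relaxation. Talluri [8] strengthened these two and the perfect-hindsight bound, and compared the results. For independent demands, with each product using at most one unit of each resource, his main result is

$$sAR\le LR,\qquad sLR\le LR,\qquad \limsup sPHLP\le sLR,$$

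where the limit is over growing samples of demand paths.

The proofs in [8] use a perturbation argument to normalize the optimal multipliers, an auxiliary relaxation, and a dynamic program that runs all the sample paths in parallel, whose relaxations are shown to converge one policy at a time. The last step is sketched, and only for the integer version sPHIP. Our proof needs none of these, and uses neither duality theorems nor optimal multipliers. We write down one inequality for one resource and sum it in two ways. The linear and integer versions are handled together.

The ingredients have precedents. Summing Bellman inequalities over subproblems is the usual way to show that a separable approximation is at least as tight as a Lagrangian bound; see Adelman and Mersereau [2] and [8, Section 7.2]. Reusing the sLR multipliers in every sample path is Talluri's idea [8, Section 6.6]. The mean-zero term in our sum over time is the martingale penalty of Brown, Smith and Sun [3], which Ye, Zhu and Zhou [12] apply to weakly coupled problems. The simplification lies in using this term to dispense with the parallel dynamic program, and in getting both comparisons from the same inequality.

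Kunnumkal and Talluri [6] later proved that sAR = LR, through a compact formulation of the separation problem of sAR. Vossen and Zhang [11] reduce sAR to a compact linear program, and Brown and Zhang [4] bound the corresponding gap for general weakly coupled problems. We use none of these results.

Sections 2 and 3 contain the definitions, and Section 4 contains the whole proof of the main result. Sections 5 and 6 are complements: a short proof of LR ≤ sAR, and a comparison of sPHLP with $V^*$.

## 2 The optimal dynamic program

### 2.1 Notation and demand model

There are finitely many resources $i$ and products $j$, and periods $t=1,\dots,\tau$. The initial capacities form an integer vector $c$. A *state* is an integer vector $r$ with $0\le r\le c$, and $s\in\{0,\dots,c_i\}$ denotes the remaining capacity of a single resource.

Product $j$ has fare $f_j\ge0$ and 0-1 incidence vector $a_j=(a_{ij})_i$. We write $i\in j$ if $a_{ij}=1$, and $|j|$ for the number of resources that $j$ uses. A null product with fare 0 and no resources stands for the absence of a customer. Every other product has $|j|\ge1$.

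In period $t$, independently of the other periods, product $j$ is requested with probability $p_{jt}$, where $\sum_jp_{jt}=1$. The decisions available to resource $i$ on its own are

$$Y_{ij}(s)=\{0,1\}\ \text{ if } i\in j \text{ and } s\ge1,\qquad Y_{ij}(s)=\{0\}\ \text{ otherwise.}$$

We write $[z]^+=\max\{z,0\}$. A function of the state is *separable* if it has the form $\sum_iW_i(r_i)$. All value functions are zero at time $\tau+1$.

### 2.2 Dynamic program

The Bellman operator of period $t$ is

$$(T_tW)(r)=\sum_jp_{jt}\max_{y\in\{0,1\},\ ya_j\le r}\{f_jy+W(r-ya_j)\},\tag{1}$$

and $V^*=(T_1\cdots T_\tau0)(c)$. From (1), $T_t$ preserves pointwise inequalities and maps nondecreasing functions to nondecreasing functions.

## 3 The bounds

The definitions are those of [8], in lighter notation.

### 3.1 The sAR bound

The bound sAR is the infimum of $U_1(c)$ over functions $U_t(r)=\theta_t+\sum_i\sum_{s=1}^{r_i}v_{its}$, with $v_{its}\ge0$, that satisfy

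$$U_t\ge T_tU_{t+1}\qquad(t=1,\dots,\tau).\tag{2}$$

Functions of this form are exactly the separable nondecreasing ones. Iterating (2) gives $V^*\le sAR$.

### 3.2 The LR and sLR bounds

In both relaxations each resource decides for itself, so the maxima below run over vectors $y$ with $y_i\in Y_{ij}(r_i)$. Given real multipliers $\lambda_{ijt}$ for $i\in j$, let

$$V^\lambda_t(r)=\sum_j\Big(\Big[p_{jt}f_j-\sum_{i\in j}\lambda_{ijt}\Big]^++\max_y\Big\{\sum_{i\in j}\lambda_{ijt}y_i+p_{jt}V^\lambda_{t+1}(r-y)\Big\}\Big).\tag{3}$$

Then $LR=\inf_\lambda V_1^\lambda(c)$.

For sLR, the real multipliers $w_{ijt}(s)$ and $\lambda_{ijt}(s)$ depend on the capacity of their resource. They are *admissible* if, for all $j$, $t$ and all states $r$,

$$\sum_{i\in j}w_{ijt}(r_i)\ge0,\qquad \sum_{i\in j}\big(w_{ijt}(r_i)+\lambda_{ijt}(r_i)\big)\ge p_{jt}f_j.\tag{4}$$

Let

$$V^{w,\lambda}_t(r)=\sum_j\max_y\Big\{\sum_{i\in j}\big(w_{ijt}(r_i)+\lambda_{ijt}(r_i)y_i\big)+p_{jt}V^{w,\lambda}_{t+1}(r-y)\Big\}.\tag{5}$$

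Then sLR is the infimum of $V_1^{w,\lambda}(c)$ over admissible multipliers.

### 3.3 The sPHLP bound

A *sample* consists of $N$ instances, where instance $k$ is a sequence of requests $j^k_1,\dots,j^k_\tau$. Each instance has its own multipliers $w^k,\lambda^k$ for the requests that occur in it. They must satisfy (4) with $p_{jt}$ replaced by 1. (Allowing multipliers for absent requests as well could only lower the infimum below, and so would not affect our theorem.)

For resource $i$ and instance $k$, form a network with nodes $(t,s)$. With $j=j^k_t$, there is an arc from $(t,s)$ to $(t+1,s-y)$ for each $y\in Y_{ij}(s)$. This arc earns $w^k_{ijt}(s)+\lambda^k_{ijt}(s)y$ if $i\in j$, and 0 otherwise. One unit of flow travels from $(1,c_i)$ to time $\tau+1$, and $x^k_{it}(s,y)\ge0$ denotes the flow on the arc.

The bound is the infimum over multipliers of the maximum over flows of the total earnings divided by $N$. The flows of different instances are linked in one of two ways.

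- **sPHLP** [8, Section 6.7]: the acceptance flows satisfy $x^k_{it}(s,1)=x^l_{it}(s,1)$ whenever $j^k_t=j^l_t$.
- **sPHIP** [8, Section 6.6]: each resource follows one rule $(j,t,s)\mapsto y$ in all instances.

We need only the following consequence of the linking.

> **(H)** Two instances with the same requests in periods $1,\dots,t$ have the same arc flows in period $t$.

It holds in both cases by induction on $t$. The two instances have equal flows into each node at time $t$. They have equal acceptance flows by the linking, and therefore equal rejection flows. The same argument applies if the common rule is randomized.

Let hPHLP be the value obtained when (H) is the only link. The maximum is then over more flows, so

$$sPHLP\le hPHLP,\qquad sPHIP\le hPHLP.\tag{6}$$

A sequence of samples is *consistent* if the frequency of each request sequence tends to its probability. By the strong law of large numbers, this holds almost surely for independent instances as $N\to\infty$. It also holds almost surely for the design of [8, Section 3.2], which draws $n_t$ requests in period $t$ and takes all $n_1\cdots n_\tau$ combinations, as $\min_tn_t\to\infty$.

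## 4 A joint framework for sAR, sLR and sPHLP

**Theorem 1** *In the model of Section 2:*

*(a) $sAR\le sLR\le LR$.*

*(b) Along any consistent sequence of samples, $\limsup hPHLP\le sLR$. By (6), the same holds for sPHLP and sPHIP.*

To see that $sLR\le LR$, take any $\lambda$ in (3) and put

$$\lambda_{ijt}(s)=\lambda_{ijt},\qquad w_{ijt}(s)=\frac1{|j|}\Big[p_{jt}f_j-\sum_{i'\in j}\lambda_{i'jt}\Big]^+ .$$

These multipliers satisfy (4) and turn (5) into (3).

For the rest of the proof, fix admissible $w,\lambda$. It suffices to bound sAR and $\limsup hPHLP$ by $V_1^{w,\lambda}(c)$.

### 4.1 The resource-level inequality

If $p_{jt}=0$, the $j$th summand of (5) is nonnegative, as $y=0$ shows. Setting its multipliers to zero preserves (4) and cannot raise $V^{w,\lambda}_1$, so we assume this has been done.

For $y\in\{0,1\}$, define the *payment* to resource $i\in j$ by

$$g_{ijt}(s,y)=\frac{w_{ijt}(s)+\lambda_{ijt}(s)y}{p_{jt}}\ \text{ if } p_{jt}>0,\qquad g_{ijt}(s,y)=\frac{f_jy}{|j|}\ \text{ if } p_{jt}=0.$$

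Put $g_{ijt}=0$ for $i\notin j$. By (4), the payments cover the fare:

$$\sum_ig_{ijt}(r_i,y)\ge f_jy\qquad\text{for all } r \text{ and } y\in\{0,1\}.\tag{7}$$

Let each resource maximize its own expected payments:

$$M_{ijt}(s)=\max_{y\in Y_{ij}(s)}\{g_{ijt}(s,y)+\vartheta_{i,t+1}(s-y)\},\qquad \vartheta_{it}(s)=\sum_jp_{jt}M_{ijt}(s).\tag{8}$$

Both the rewards and the feasible decisions in (5) separate by resource. Backward induction therefore gives $V^{w,\lambda}_t(r)=\sum_i\vartheta_{it}(r_i)$. The inequality that we shall sum is immediate from (8):

$$g_{ijt}(s,y)+\vartheta_{i,t+1}(s-y)\le M_{ijt}(s)\qquad\text{for } y\in Y_{ij}(s).\tag{9}$$

### 4.2 sAR vs. sLR: summing over resources

*Proof of (a).* Write $U_t=V_t^{w,\lambda}$. Let $y\in\{0,1\}$ satisfy $ya_j\le r$. Sum (9) over $i$, at capacity $r_i$ and decision $a_{ij}y$, and use (7):

$$f_jy+U_{t+1}(r-ya_j)\le\sum_iM_{ijt}(r_i).$$

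Maximizing over $y$ and averaging over $j$ gives $T_tU_{t+1}\le U_t$, which is (2).

To meet the sign constraints of sAR, let $\bar U_t(r)=\min_{r\le r'\le c}U_t(r')$. This function is separable and nondecreasing, and $\bar U_t\le U_t$. For $r\le r'\le c$,

$$U_t(r')\ge (T_t\bar U_{t+1})(r')\ge (T_t\bar U_{t+1})(r),$$

so $\bar U$ also satisfies (2). Hence $sAR\le\bar U_1(c)=V_1^{w,\lambda}(c)$. *Q.E.D.*

### 4.3 sPHLP vs. sLR: summing over time

*Proof of (b).* In every instance choose the multipliers so that the arcs earn the payments $g$. By (7) this choice is allowed. Take any flows satisfying (H), fix a resource $i$, and drop it from the notation.

Let $X^k_t(s)$ be the flow through node $(t,s)$, so that $X^k_t$ is a probability vector. Multiply (9) by $x^k_t(s,y)$ and sum over all arcs. By flow conservation, the terms in $\vartheta$ add up to $\sum_{t,s}X_t^k(s)\vartheta_t(s)-\vartheta_1(c_i)$. The earnings in instance $k$ are therefore at most

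$$\vartheta_1(c_i)+\sum_{t,s}X^k_t(s)\big(M_{j^k_t,t}(s)-\vartheta_t(s)\big).\tag{10}$$

By (H), $X^k_t$ depends only on the history $h=(j^k_1,\dots,j^k_{t-1})$, so we may call it $X_h$. Let $q(h)$ be the fraction of instances that begin with $h$, and let $hj$ denote $h$ followed by $j$. Since $\vartheta_t=\sum_jp_{jt}M_{jt}$, the average over $k$ of the sum in (10) is

$$\sum_{t,h,j}\big(q(hj)-q(h)p_{jt}\big)\sum_sX_h(s)M_{jt}(s),$$

where $h$ runs over the sampled histories of length $t-1$. The inner sum is at most $B_i=\max_{j,t,s}|M_{ijt}(s)|$ in absolute value, whatever the flows are. Adding over the resources gives

$$hPHLP\le V_1^{w,\lambda}(c)+\Big(\sum_iB_i\Big)\sum_{t,h,j}\big|q(hj)-q(h)p_{jt}\big|.$$

The $B_i$ do not depend on the sample. There are finitely many possible triples $(t,h,j)$, and consistency sends each term of the last sum to zero. *Q.E.D.*

This completes the proof of Theorem 1. The limit in (b) cannot be removed. With one period, one unit of capacity, and one product of fare 1 requested with probability 1/2, sLR is 1/2 while sPHLP is the sample frequency of the request.

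## 5 LR vs. sAR bound

We now prove the converse inequality of Kunnumkal and Talluri [6]. As in their work, the point is to split each fare among its resources, one period at a time. We find the split using the stop-loss decomposition of comonotone sums (see Dhaene et al. [5]), whose short proof is included.

The only outside result we use is the minimax theorem [7]. It states that $\min_\alpha\max_\mu\Phi=\max_\mu\min_\alpha\Phi$ if $\Phi$ is continuous, convex in $\alpha$ and concave in $\mu$, and both variables range over nonempty compact convex subsets of Euclidean spaces.

Let $F=\max_jf_j$. For a separable $W$, put $\Delta_i(s)=W_i(s)-W_i(s-1)$ for $s\ge1$, and $\Delta_i(0)=F$. Call $W$ *regular* if $\Delta_i(0)\ge\Delta_i(1)\ge\dots\ge\Delta_i(c_i)\ge0$ for every $i$. A *split* is an array $\alpha_{ij}\ge0$ that vanishes for $i\notin j$ and has $\sum_i\alpha_{ij}=f_j$.

For regular $W$, (1) takes the first form below, and we define $T_t^\alpha$ by the second:

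$$\begin{aligned}(T_tW)(r)&=W(r)+\sum_jp_{jt}\Big[f_j-\sum_{i\in j}\Delta_i(r_i)\Big]^+,\\ (T^\alpha_tW)(r)&=W(r)+\sum_jp_{jt}\sum_{i\in j}\big[\alpha_{ij}-\Delta_i(r_i)\big]^+.\end{aligned}\tag{11}$$

The convention $\Delta_i(0)=F$ enforces the capacity constraints. Note that $T_t^\alpha$ is one step of (3) with $\lambda_{ijt}=p_{jt}\alpha_{ij}$.

The function $T_t^\alpha W$ is again regular, which is the familiar concavity of the single-resource problem [9]. Indeed, its marginal value at $s\ge1$ is the $p_{jt}$-weighted average of the numbers

$$\Delta_i(s)+[\alpha_{ij}-\Delta_i(s)]^+-[\alpha_{ij}-\Delta_i(s-1)]^+,$$

and each of these lies in $[\Delta_i(s),\Delta_i(s-1)]$.

**Proposition 2** *If $W$ is regular, $U$ is separable and $U\ge T_tW$, then $U\ge T_t^\alpha W$ for some split $\alpha$.*

*Proof.* For a distribution $\mu$ on the states, let $\Phi(\alpha,\mu)=\mathbb E_\mu[T_t^\alpha W-U]$. This is continuous, convex in $\alpha$ and linear in $\mu$. By the minimax theorem, it suffices to find for each $\mu$ a split with $\Phi(\alpha,\mu)\le0$.

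The function $T_t^\alpha W-U$ is separable, so only the marginals of $\mu$ matter. Generate all coordinates from one uniform random variable through their quantile functions. This keeps the marginals, and lets us assume that $\mu$ is supported on a totally ordered set $C$ of states.

Fix a non-null product $j$. By regularity, the vectors $(\Delta_i(r_i))_{i\in j}$ for $r\in C$ are totally ordered and lie in $[0,F]^{|j|}$. Join the origin, these vectors in increasing order, and $(F,\dots,F)$ by line segments. The coordinate sum increases along this path from 0 to $|j|F\ge f_j$. Choose $(\alpha_{ij})_{i\in j}$ on the path with sum $f_j$.

For each $r\in C$, the numbers $\alpha_{ij}-\Delta_i(r_i)$, $i\in j$, are then all nonnegative or all nonpositive. The two lines of (11) therefore agree on $C$. Thus $T_t^\alpha W=T_tW\le U$ on $C$, and $\Phi(\alpha,\mu)\le0$. *Q.E.D.*

**Proposition 3** *$sAR=sLR=LR$.*

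*Proof.* Let $U$ be feasible for sAR. We construct regular functions $W_t\le U_t$ backward from $W_{\tau+1}=0$. Given $W_{t+1}$, we have $U_t\ge T_tU_{t+1}\ge T_tW_{t+1}$. Proposition 2 gives a split $\alpha^t$ such that $W_t:=T_t^{\alpha^t}W_{t+1}\le U_t$, and $W_t$ is regular.

With $\lambda_{ijt}=p_{jt}\alpha^t_{ij}$ we have $W_t=V_t^\lambda$, so $LR\le W_1(c)\le U_1(c)$. Hence $LR\le sAR$, and Theorem 1(a) gives the rest. *Q.E.D.*

## 6 sPHLP vs. the optimal value

The links in sPHLP and sPHIP make each resource act on its own capacity alone, whereas an optimal policy may need the whole state. As a result, these two quantities need not bound $V^*$ from above.

Take two resources of capacity 1 and two periods. In period 1, product A is requested with probability 1/2. It uses resource 2 and has fare 2. In period 2, product B is requested with certainty. It uses both resources and has fare 1. The best policy accepts whenever it can, and $V^*=3/2$.

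Set $w^k=0$, and give A the multiplier 2. Give B the multipliers $(-1,2)$ in the instances that contain A, and $(1,0)$ in the others. Let $\rho$ be the fraction of instances containing A.

Resource 1 must accept B with the same flow in every instance, so it earns at most $[1-2\rho]^+$ on average. Resource 2 earns at most $2\rho$ on average. Along consistent samples $\rho\to1/2$, so both sPHLP and sPHIP have upper limit at most $1<V^*$.

Proposition 5 of [8], which asserts that resource-level policy constraints preserve $V^*$, thus fails in this example. Linking by histories removes the difficulty.

**Proposition 4** *Along any consistent sequence of samples,*

$$V^*\le\liminf hPHLP\le\limsup hPHLP\le sLR.$$

*Proof.* Run an optimal deterministic network policy on every instance. The resulting flows satisfy (H). For any allowed multipliers, their earnings are at least the fares collected, by (4) with $p_{jt}$ replaced by 1. So hPHLP is at least the sample mean of the policy's revenue, which tends to $V^*$. The last inequality is Theorem 1(b). *Q.E.D.*

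## 7 Some further comments

We have shown that (i) the comparisons of [8] follow from a substitution and two summations of (9), (ii) the same argument covers the history-linked bound hPHLP, which is valid in the large-sample limit, and (iii) the equality sAR = LR follows from the minimax theorem and a monotone path.

Talluri [8, Section 8] asked how sAR relates to sLR and sPHIP. Theorem 1 and Proposition 3 answer this in his model: along consistent samples,

$$\limsup sPHIP\le sAR=sLR=LR.$$

In particular, making the multipliers depend on capacity does not improve the Lagrangian bound.
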